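# TSENG'S ITERATES CAN FAIL FOR EVERY PSEUDO-MONOTONE EXTENSION OF A MONOTONE LIPSCHITZ OPERATOR

Claude

*Autonomous unpublished manuscript*

Tseng's iterates may leave the feasible set $C$, so they depend on how the operator is extended beyond $C$. We show that preserving pseudo-monotonicity can force them to fail. On a slab in $\mathbb R^5$ we construct a monotone $L$-Lipschitz operator such that, for every pseudo-monotone extension and every constant step-size below $1/L$, the iterates tend to infinity from almost every feasible point of a prescribed ball. On every convex body in $\mathbb R^d$, $d\ge3$, we construct a monotone Lipschitz operator such that, for every monotone extension and the usual step-sizes, the iterates converge to the solution only if they reach it in finitely many steps. If the step-size $\tau$ is constant and small enough for the given extension, then from almost every feasible point near the solution they are at distance at least $c\tau^2$ from $C$ infinitely often. On the unit ball of $\ell_p^d$, $2\le p<\infty$, we obtain the exponent $p/(p-1)$ and prove that it is optimal.

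**Keywords:** pseudo-monotone variational inequalities, Tseng's method, divergence, lower bound.

**MSC2010:** 47J20, 47H05, 65K15.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $H$, and $P_C$ is the metric projection onto $C$.

**Definition 1.1.** *An operator $A$ is monotone on a set if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y$ in that set. It is pseudo-monotone there if $\langle Ay,x-y\rangle\ge0$ always implies $\langle Ax,x-y\rangle\ge0$.*

**Definition 1.2.** *An extension of $A:C\to H$ is any map $\tilde A:H\to H$ that agrees with $A$ on $C$. It is called monotone, or pseudo-monotone, if it has that property on $H$.*

The variational inequality associated with $A:C\to H$ asks for

$$x^*\in C\quad\text{with}\quad\langle Ax^*,x-x^*\rangle\ge0,\ \ \forall x\in C.\tag{1}$$

Its solutions form the set $Sol(C,A)$.

Korpelevich's extragradient method [6] evaluates $A$ only on $C$, at the cost of two projections per step. Vuong [10] studied it for pseudo-monotone operators in Hilbert space. Tseng's method [8] saves one projection. Starting from $x^0\in C$, it computes

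$$\begin{cases}y^n=P_C[x^n-\tau_n\tilde Ax^n],\\ x^{n+1}=y^n+\tau_n(\tilde Ax^n-Ay^n).\end{cases}\tag{2}$$

An extension $\tilde A$ is needed because $x^n$ need not belong to $C$. The usual condition on the step-sizes is

$$0<\liminf_{n\to\infty}\tau_n\le\limsup_{n\to\infty}\tau_n<1/L.\tag{3}$$

Yao, Li and Zhu [11, Theorem 3.1] state that $\{x^n\}$ converges weakly to a solution, if one exists, under (3) and the following conditions:

(C1): $\tilde A$ is pseudo-monotone on $H$;

(C2): $A$ is $L$-Lipschitz on $C$;

(C3): $Au=0$ whenever $u^n\in C$, $u^n\rightharpoonup u$ and $\liminf\|Au^n\|=0$.

Their proof applies the Lipschitz bound to the pair $x^n,y^n$, which (C2) does not cover. Boţ, Csetnek and Vuong [2, Remark 3.3] point out that the iterates may be infeasible, and they assume Lipschitz continuity on $H$ or on an enlargement of $C$.

A badly chosen extension can of course spoil (2). But problem (1) does not depend on the extension, and a pseudo-monotone extension always exists (Lemma 2.1). One might therefore hope that the theorem of [11] holds for a *well-chosen* extension, perhaps with smaller steps. This would give it the same scope as Korpelevich's method.

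The aim of this paper is to rule that out, already for monotone problems in finite dimension, where (C3) is automatic.

- Theorem 3.1 gives a problem on which all pseudo-monotone extensions fail, for all step-sizes in $(0,1/L)$, including vanishing and adaptive ones.
- Theorem 3.2 gives an obstruction for all monotone extensions on every convex body of dimension at least three. For small steps it bounds the infeasibility of $x^n$ from below.
- Theorem 3.3 shows that this bound has the optimal order on $\ell_p$ balls, $2\le p<\infty$.

On the same problems, (2) converges under (3) with the extension $A\circ P_C$ (Remark 2.1). The failure is thus caused by the monotonicity required of the extension. Results that assume Lipschitz continuity on all of $H$ are not affected.

Obstructions to extension have been studied before. Ryu, Taylor, Bergeling and Giselsson [7] showed that monotone $L$-Lipschitz data on three points need not extend within the same class, and our estimate (15) rests on a three-point test of a similar kind. De Bernardi and Veselý [3] studied extensions of quasiconvex functions. Irregularity of the extensions does not by itself prevent convergence, since an orbit might avoid the irregular region or exploit the free values of $\tilde A$. Our proofs exclude both possibilities. We know of no earlier lower bound for (2) that holds for all extensions.

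## 2. Preliminaries

From now on $H=\mathbb R^d$. A convex body is a compact convex set with nonempty interior. We write $a_+=\max\{a,0\}$, $a_-=(-a)_+$, and

$$N_C(y)=\{m:\langle m,z-y\rangle\le0\ \ \forall z\in C\}.$$

Recall that $x-P_Cx\in N_C(P_Cx)$, that $I-P_C$ is monotone, and that a monotone map defined on all of $\mathbb R^d$ is bounded on bounded sets [1].

**Lemma 2.1.** *Every pseudo-monotone $A:C\to H$ has a pseudo-monotone extension. Every bounded monotone $A:C\to H$ has a monotone extension.*

*Proof.* For the first claim put $\tilde Az=z-P_Cz$ for $z\notin C$. Then $\langle\tilde Az,z-y\rangle>0$ for all $z\notin C$ and $y\in C$, which settles the mixed pairs. Outside $C$ the map is monotone.

For the second claim we use a consequence of the Debrunner–Flor theorem [4], [1, Chapter 21]: a monotone relation has a maximal monotone extension whose domain lies in the closed convex hull of the original domain. Apply this to $A^{-1}$. The resulting operator has bounded domain, so it is surjective. Take a selection of its inverse that agrees with $A$ on $C$. □

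**Lemma 2.2.** *For any extension, the vector $m^n=x^n-\tau_n\tilde Ax^n-y^n$ lies in $N_C(y^n)$, and*

$$x^{n+1}=x^n-m^n-\tau_nAy^n.\tag{4}$$

*For every $z\in C$,*

$$\tau_n\langle Ay^n,y^n-z\rangle\le\langle x^n-x^{n+1},y^n-z\rangle,\tag{5}$$

$$\|x^{n+1}-z\|^2\le\|x^n-z\|^2-\|x^n-y^n\|^2+\|x^{n+1}-y^n\|^2-2\tau_n\langle Ay^n,y^n-z\rangle.\tag{6}$$

*Proof.* The first assertions restate (2). Inequality (5) follows from (4) and $\langle m^n,y^n-z\rangle\ge0$. Expanding the squares about $y^n$ turns (5) into (6). □

**Remark 2.1.** Let $A$ be monotone and $L$-Lipschitz on $C$, let $Sol(C,A)\neq\emptyset$, and take $\tilde A=A\circ P_C$. Then $\|x^{n+1}-y^n\|\le\tau_nL\|x^n-y^n\|$. By (3) and (6), the distance to each solution is eventually nonincreasing and $x^n-y^n\to0$. Every cluster point therefore solves (1), and $\{x^n\}$ converges. This is the standard argument of [2, 8].

## 3. Main results

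We begin with pseudo-monotone extensions. Fix $R>0$. Write points of $\mathbb R^5$ as $(t,u,\lambda)$ with $t,u\in\mathbb R^2$, and let $J$ be the rotation of $\mathbb R^2$ through a right angle. Put

$$C=\mathbb R^4\times[0,1],\qquad g(u)=\sqrt{1+\|u\|^2}-\sqrt{1+R^2},$$

$$A(t,u,\lambda)=\big(Jt,\ (0,u_2)+\lambda\nabla g(u),\ -g(u)\big).\tag{7}$$

The map $(\lambda\nabla g,-g)$ is the saddle operator of $\lambda g(u)$, which is convex–concave on $C$. Hence $A$ is monotone. Since $\|\nabla g\|\le1$, $\|\nabla^2g\|\le1$ and $\nabla^2g(0)=I$, the least Lipschitz constant $L$ of $A$ lies in $[2,3]$. The origin is a solution, and every solution has $t=0$.

**Theorem 3.1.** *Let $\tilde A$ be any pseudo-monotone extension of (7), and let $\tau_n\in(0,1/2)$ be arbitrary. Suppose that $x^0=(t^0,u^0,\lambda^0)\in C$ satisfies $t^0\ne0$, $u^0_2\ne0$ and $\|u^0\|<R$. Then the sequences $\{x^n\}$ and $\{y^n\}$ generated by (2) are bounded away from $Sol(C,A)$. If $\sum\tau_n^2=\infty$, then $\|x^n\|\to\infty$ and $\|y^n\|\to\infty$.*

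*Proof.* We first determine $\tilde A$ below the slab. Let $x=(t,u,\lambda)$ with $\lambda<0$. For $q=(t',u',0)$,

$$\langle Aq,x-q\rangle=\langle Jt',t\rangle+u_2'(u_2-u_2')+|\lambda|\,g(u').$$

For fixed $t'$ and $u_2'$, this is positive when $|u_1'|$ is large. Pseudo-monotonicity gives $\langle\tilde Ax,x-q\rangle\ge0$ for these $q$. By taking convex combinations, the same inequality holds for all $q\in\mathbb R^4\times\{0\}$. Consequently

$$\tilde Ax=(0,0,-\omega)\quad\text{for some }\omega=\omega(x)\ge0.\tag{8}$$

Now consider a step of size $\tau<1/2$ from $x=(t,u,\lambda)$, where $\lambda\le1$, $u_2\ne0$ and $\|u\|\le\|u^0\|$. Then $g(u)\le g(u^0)<0$. A superscript $+$ denotes the next iterate. At each point of $C$, the middle component of $A$ has the form $Du$, where $D$ is diagonal with entries in $[0,2]$ and $D_{22}\ge1$.

Case 1: $\lambda\ge0$. Then $y=(t-\tau Jt,v,\ell)$, with $v=(I-\tau D)u$ and $\ell=(\lambda+\tau g(u))_+$. We have $\|v\|<\|u\|$. Also $u^+=u-\tau D'v$ for another such matrix $D'$, so each coordinate of $u$ is multiplied by a number in $(0,1]$. Finally,

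$$\|t^+\|^2=(1-\tau^2+\tau^4)\|t\|^2,\qquad \lambda^+=\ell+\tau(g(v)-g(u))<\big(\lambda+\tau g(u^0)\big)_+ .$$

Case 2: $\lambda<0$. By (8), $y=(t,u,\ell)$ with $0\le\ell\le\tau\omega$. Again each coordinate of $u$ is multiplied by a number in $(0,1]$. Moreover $t^+=t-\tau Jt$, so

$$\|t^+\|^2=(1+\tau^2)\|t\|^2,\qquad\lambda^+=\ell-\tau\omega+\tau g(u)<0.$$

Thus the assumptions on $x$ persist, and once Case 2 occurs it occurs forever.

If Case 1 occurs forever, then $\lambda^{n+1}<\lambda^n+\tau_ng(u^0)$ for all $n$. Hence $\sum\tau_n<\infty$ and $\prod(1-\tau_n^2+\tau_n^4)>0$. In either event $\inf\|t^n\|>0$.

If $\sum\tau_n^2=\infty$, then Case 2 must occur, and $\|t^n\|\to\infty$. The first component of $y^n$ always has norm at least $\|t^n\|$, so both conclusions hold for $y^n$ as well. □

**Remark 3.1.** Every extension in Theorem 3.1 satisfies (C1)–(C3), and such extensions exist by Lemma 2.1. Formula (8) explains the divergence. Condition (C1) erases the extrapolation in the variable $t$, and what remains is the explicit Euler method for a rotation.

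That proof uses an unbounded flat face. For monotone extensions, an obstruction exists on every convex body of dimension at least three.

**Definition 3.1.** *Let $2\le p<\infty$. A convex body $C$ is flat of order $p$ at $x^*\in\partial C$ if, in suitable orthonormal coordinates $(t,s)\in\mathbb R^{d-1}\times\mathbb R$ centred at $x^*$, and for some $\kappa,\lambda_0>0$,*

$$\{(t,-\lambda):\kappa\|t\|^p\le\lambda\le\lambda_0\}\subset C\subset\{s\le0\}.\tag{9}$$

Every convex body is flat of order $2$ somewhere. Indeed, a boundary point nearest to a given interior point is touched by a ball contained in $C$, and any supporting hyperplane there is tangent to that ball.

**Theorem 3.2.** *Let $d\ge3$, and let the convex body $C\subset\mathbb R^d$ be flat of order $p$ at $x^*$. There are a monotone Lipschitz operator $A:C\to\mathbb R^d$ with $Sol(C,A)=\{x^*\}$, a neighbourhood $U$ of $x^*$, and $c>0$ such that every monotone extension $\tilde A$ has the following properties.*

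*(i) Suppose that (3) holds, where $L$ is the least Lipschitz constant of $A$. If $x^n\to x^*$, then $x^n=x^*$ for all large $n$.*

*(ii) There is $\bar\tau=\bar\tau(\tilde A)>0$ such that, if $0<\inf\tau_n\le\sup\tau_n\le\bar\tau$ and $x^0\in C\cap U$ is not on the normal line at $x^*$, then*

$$\operatorname{dist}(x^n,C)\ge c\,\tau_n^{p/(p-1)}\quad\text{for infinitely many }n.$$

We first construct $A$. Replacing $C$ by $\Lambda C$ and $A$ by $\Lambda A(\cdot/\Lambda)$ dilates the iterates and preserves $L$. So we may assume that (9) holds with $\kappa=\lambda_0=1$.

On $\mathbb R^{d-1}$ define a linear map $G$, a symmetric matrix $Q$ and a norm $b$ by

$$Gt=(t_2,\ t_2-t_1,\ t_3,\dots,t_{d-1}),\qquad b(t)^2=\langle Qt,t\rangle=\|t\|^2-t_1t_2 .$$

Then $\|t\|/2\le b(t)\le2\|t\|$ and $b(e_1)=1$. Direct calculation gives

$$\langle Gt,t\rangle=\|t\|^2-t_1^2,\qquad\langle Gt,Qt\rangle\ge b(t)^2/2.$$

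Thus $G$ is degenerate along $e_1$ for the Euclidean inner product, but coercive for the inner product defined by $Q$. This change of norm is familiar from hypocoercivity [9]. Expanding the square shows that, for all sufficiently small $\tau$,

$$b\big(t-\tau(G+\gamma Q)t\big)\le(1-\tau/3)\,b(t),\qquad\forall\gamma\in[0,1].\tag{10}$$

At a point $(t,-\lambda)$ with $\lambda\ge0$, put $\beta=(b(t)-\lambda)_+$ and $\gamma=\min\{1,\lambda/b(t)\}$, with $\gamma=1$ if $t=0$. Let $M=2^{-p-7}$, and let $\delta>0$ be small, depending only on $p$. Define

$$A(t,-\lambda)=\Big(Gt+\gamma Qt+\|t\|^{p-1}t,\ \ \beta-M-\delta^{-1}(\lambda-\tfrac12)_+\Big).\tag{11}$$

The last term only serves to ensure $L\ge1/\delta$. It vanishes at all points used in Lemma 3.1 below.

The part $(\gamma Qt,\beta)$ is the saddle operator of Huber's function [5], with the threshold as the second variable. To check that it is monotone, let $S=Q^{1/2}$, let $v=\gamma St$ be the projection of $St$ onto the ball of radius $\lambda$, and let $a=St-v$. For two points we have $\langle a,v\rangle=\beta\lambda$ and $\langle a,v'\rangle\le\beta\lambda'$, and symmetrically. Hence

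$$\langle Sv-Sv',t-t'\rangle=\|v-v'\|^2+\langle v-v',a-a'\rangle\ge(\beta-\beta')(\lambda-\lambda'),$$

which is the required inequality. Both $v$ and $\beta$ are Lipschitz in $(t,\lambda)$. The other terms of (11) are also monotone and Lipschitz on $C$.

Comparing each term with its value at the origin gives

$$\langle Ay,y\rangle\ge M\lambda+\|t\|^{p+1},\qquad y=(t,-\lambda)\in C.\tag{12}$$

Since $A0=(0,-M)$, the origin is a solution. By (12) it is the only one.

Let $E=\{(0,s):s\le0\}$. Call the $n$-th step *local* if $\|x^n\|$, $\|y^n\|$, $\|x^{n+1}\|$ and $\tau_n$ are all at most $\delta$.

**Lemma 3.1.** *Let $\tilde A$ be any monotone extension of (11). Suppose that $x^{n_0}\notin E$, that all steps with $n\ge n_0$ are local, and that $\inf\tau_n>0$. Then the last coordinate $s^n$ of $x^n$ exceeds $(M\tau_n)^{p/(p-1)}$ for infinitely many $n$.*

*Proof.* Constants in $O(\cdot)$ depend only on $p$. For one local step, write

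$$x=(t,s),\quad y=(u,-\ell),\quad m=(m',\mu),\quad\tilde Ax=(Gt+w,\ W-M).$$

By (2) and (4),

$$\begin{aligned}u&=t-\tau(Gt+w)-m',\\ t^+&=t-m'-\tau\big(Gu+\gamma(y)Qu+\|u\|^{p-1}u\big),\\ s^+&=s-\mu+\tau(M-\beta(y))=-\ell+\tau(W-\beta(y)).\end{aligned}\tag{13}$$

In particular, $\mu=O(\delta)$ and $\tau W=O(\delta)$.

If $m=0$, then $s^+\ge s+\tau M/2$, because $\beta(y)\le2\delta$. If $m\neq0$, then $y\in\partial C$, so $\ell\le\|u\|^p$ by (9).

Testing $m\in N_C(y)$ at $(u,-1)$ gives $\mu\ge0$. Testing it at $(u+\xi,-(\|u\|+\|\xi\|)^p)$ gives $\langle m',\xi\rangle\le\mu(\|u\|+\|\xi\|)^p$. Take $\|\xi\|=\|u\|$, or let $\xi\to0$ if $u=0$. This yields

$$\|m'\|\le2^p\mu\|u\|.$$

Suppose that $\|t+\xi\|^p\le\lambda\le1/2$, and let $q=(t+\xi,-\lambda)\in C$. The first component of $Aq$ differs from $G(t+\xi)$ by at most $3\lambda$. Therefore $\langle\tilde Ax-Aq,x-q\rangle\ge0$ implies

$$\langle w,\xi\rangle\le\langle G\xi,\xi\rangle+3\lambda\|\xi\|+(s+\lambda)(W-\beta(q)).\tag{14}$$

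This is the only information about $\tilde A$ outside $C$ that we use. Put

$$\Omega=\{(t,s):s>0,\ \|t\|\le s^{1/p}/256\}.$$

Step 1: local steps from $x\in\Omega$. Let $\sigma=s^{1/p}$, $h=\sigma/8$ and $\lambda=(2h)^p\le s/16$. For $\xi=\pm he_1$ we have $\langle G\xi,\xi\rangle=0$ and $\beta(q)\ge h-b(t)-\lambda\ge h/2$. Adding the two instances of (14) gives

$$W\ge\frac h2-\frac{3\lambda h}{s+\lambda}\ge\frac\sigma{32}.\tag{15}$$

Taking instead $\xi$ of length $h$ in the direction of $w$ gives

$$\|w\|\le h+3\lambda+2sW/h=O(\sigma(1+W)).\tag{16}$$

Thus $\tau\|w\|=O(\delta\sigma)$. For small $\delta$, (13) now yields $\|u\|\le\sigma/128$ and $\|t^+\|\le\sigma/128$. In particular, $\beta(y)\le\sigma/64\le W/2$.

If $m\ne0$, then $\ell\le s$, so $s^+\ge\tau\sigma/64-s$. The same bound holds if $m=0$, since then $s^+\ge\tau M/2$ and $\sigma\le\delta^{1/p}$. When $\sigma^{p-1}\le M\tau$, we have $\tau\sigma/64\ge2^{p+1}s$. We conclude that

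$$x\in\Omega,\ \ s\le(M\tau)^{p/(p-1)}\quad\Longrightarrow\quad s^+\ge2^ps,\ \ x^+\in\Omega.\tag{17}$$

We also claim that $x^+\notin E$ for every local step from $\Omega$. Suppose that $t^+=0$. The second line of (13) gives $\|t\|=O(\delta\|u\|)$. The first line, with (15) and (16), then gives $\|u\|\le2\tau\|w\|=O(\tau W)$. If $m\ne0$, it follows that $\ell\le\delta\|u\|\le\tau W/4$, so $s^+\ge\tau W/4>0$. If $m=0$, then $s^+>s>0$. This proves the claim.

Step 2: local steps from $x\notin\Omega\cup E$. Here $t\ne0$ and $s<(256\|t\|)^p$. If $x\in C$, then

$$w=\gamma(x)Qt+\|t\|^{p-1}t,\qquad W=(b(t)+s)_+.\tag{18}$$

If $x\notin C$, then $s>-\|t\|^p$ by (9). Apply (14) first with $\xi=0$ and $\lambda=\|t\|^p$, and then with $\|\xi\|=h\le\|t\|$ and $\lambda=(2\|t\|)^p$. We obtain

$$W\ge b(t)-\|t\|^p>0,\qquad\|w\|\le h+O\big(\|t\|^2(1+W/h)\big)\quad(0<h\le\|t\|).\tag{19}$$

By (18), or by (19) with $h=\|t\|$, we have $\tau\|w\|=O(\delta\|t\|)$. Hence (13) gives

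$$u=t+O(\delta\|t\|),\qquad t^+=t-\tau(G+\gamma(y)Q)t-m'+O(\delta\tau\|t\|).$$

Since $\|u\|\le2\|t\|\le4b(t)$, we also have $b(m')\le2^{p+3}\mu\,b(t)=\mu\,b(t)/(16M)$. Using (10), we get

$$\tfrac12b(t)\le b(t^+)\le\Big(1-\frac\tau4+\frac\mu{16M}\Big)b(t)\le 2b(t).\tag{20}$$

In particular $t^+\ne0$. Together with Step 1, this shows that $x^n\notin E$ for all $n\ge n_0$.

Step 3: the iterates visit $\Omega$ infinitely often. Suppose not, so that Step 2 applies for all large $n$. Put $a=\inf\tau_n$.

By (13), $\mu_n\le s^n-s^{n+1}+M\tau_n$. The differences telescope, so the partial sums of $-\tau_n/4+\mu_n/(16M)$ tend to $-\infty$. By (20), $t^n\to0$. Hence $u^n\to0$ and $\limsup s^n\le0$.

A step with $m=0$ raises $s$ by at least $aM/2$, so $m^n\ne0$ infinitely often. When $m\ne0$, (13) gives

$$s^+\ge\tau(W-b(u))-\|u\|^p.\tag{21}$$

As $W\ge0$, this implies $s^+\ge-o(1)$. A late step with $m\ne0$ therefore cannot be followed by one with $m=0$, since that would give $s\ge aM/4$. Thus $m^n\ne0$ for all large $n$. It follows that $s^n\to0$, and that eventually $\mu_n\le2M\tau_n$ and $b(m')\le\tau b(t)/8$.

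If $x\in C$, then (10), (13) and (18) give

$$b(u)\le(1-\tau/5+o(1))\,b(t),\qquad W\ge b(t)-s_-.$$

If $x\notin C$, then (19) with $h=\|t\|^{3/2}$ gives $\|w\|=o(W)$. By (10) and (13),

$$b(u)\le(1-\tau/5)\,b(t)+o(W),\qquad W\ge(1-o(1))\,b(t).$$

In both cases $W-b(u)\ge-s_-+(\tau/5-o(1))b(t)$. Substituting in (21), we find for all large $n$ that

$$s^{n+1}\ge-\delta\,(s^n)_-+\frac{a^2}6\,b(t^n).\tag{22}$$

Let $z_n=(s^n)_-/b(t^n)$. By (20) and (22), $z_{n+1}\le2\delta z_n$, so $z_n\to0$. Using (22) and (20) again, we obtain $s^{n+1}\ge a^2b(t^{n+1})/24$ for large $n$. This contradicts $s^{n+1}<(256\|t^{n+1}\|)^p$, because $0\ne t^{n+1}\to0$.

Finally, (17) shows that after each visit to $\Omega$ the iterates stay in $\Omega$, with $s^n$ growing geometrically, until $s^n>(M\tau_n)^{p/(p-1)}$. The lemma follows. □

*Proof of Theorem 3.2.* (i) Let $x^n\to0$. Since $C$ is bounded, (5) with $z=0$ gives $\limsup\langle Ay^n,y^n\rangle\le0$. By (12), $y^n\to0$. As $1/L\le\delta$, all late steps are local. Lemma 3.1 then forces $x^n\in E$ for all large $n$. A local step sends $(0,s)\in E$ to $(0,\min\{s+\tau M,0\})$. Hence $x^n=0$ eventually.

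(ii) Let $U=\{x:\|x\|\le\delta/2\}$ and $K=\sup_{\|x\|\le\delta}\|\tilde Ax\|<\infty$. By (12), there is $c_0>0$ such that $\langle Ay,y\rangle\ge c_0$ whenever $y\in C$ and $\|y\|\ge\delta/4$. Put

$$\bar\tau=\min\{\delta,\ \delta/(8K),\ c_0/(2K^2)\}.$$

Suppose that $x^n\in U$. Then $\|y^n\|\le\|x^n\|+\tau_nK\le\delta$ and $\|x^{n+1}-y^n\|\le2K\tau_n\le\delta/4$. If $\|y^n\|\le\delta/4$, this gives $x^{n+1}\in U$. Otherwise (6) gives

$$\|x^{n+1}\|^2\le\|x^n\|^2+4K^2\tau_n^2-2c_0\tau_n\le\|x^n\|^2.$$

So the iterates remain in $U$ and every step is local. Since $x^0\notin E$ and $\operatorname{dist}(x^n,C)\ge s^n$, Lemma 3.1 completes the proof. □

**Corollary 3.1.** *Every convex body $C\subset\mathbb R^d$, $d\ge3$, carries a monotone Lipschitz operator with a unique solution and the following property. Monotone extensions exist and satisfy (C1)–(C3). Yet for each of them, for every sufficiently small constant step-size $\tau$, and for almost every $x^0\in C$ near the solution,*

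$$\limsup_{n\to\infty}\operatorname{dist}(x^n,C)\ge c\tau^2.$$

*Here $c>0$ does not depend on the extension.*

*Proof.* Combine Lemma 2.1 with Theorem 3.2 for $p=2$. □

We turn to the matching upper bound.

**Theorem 3.3.** *Let $p\ge2$ and $\kappa>0$, and let the convex body $C$ satisfy*

$$\langle\nu,q-z\rangle\ge\kappa\|q-z\|^p\quad\text{for all }q,z\in C\text{ and all unit }\nu\in N_C(q).\tag{23}$$

*Then every monotone Lipschitz $A:C\to\mathbb R^d$ has a monotone extension for which, with some $\Gamma>0$,*

$$\sup_n\operatorname{dist}(x^n,C)\le\Gamma\tau^{p/(p-1)}$$

*whenever $x^0\in C$ and $\tau=\sup\tau_n$ is sufficiently small.*

*Proof.* After a dilation, $\kappa=1$. Write $P=P_C$, $\rho(x)=\operatorname{dist}(x,C)$ and $\omega(x)=\min\{\rho(x),1\}^{1/p}$. The constants $c_i>0$ below depend only on $p$.

For $r\in[0,1]$, $q\in C$ and a unit vector $\nu\in N_C(q)$, consider the quadratic

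$$\varphi(x)=r\langle\nu,x-q\rangle+\tfrac12r^{p-1}\|x-q\|^2-2r^{p+1}.$$

The parameters range over a compact set. Let $\Phi(x)\ge0$ be the maximum of these quadratics at $x$. Choose a maximizer, denote its first parameter by $r(x)$, and let $Fx$ be its gradient at $x$.

Put $\theta=\|Px-q\|$. Then $\langle\nu,x-q\rangle\le\rho-\theta^p$ by (23). Also $\frac12\|x-q\|^2\le\rho^2+\theta^2$ and $r^{p-2}\theta^2\le r^p+\theta^p$. Therefore

$$\varphi(x)\le r(\rho+\rho^2-r^p).$$

For $x\notin C$, the choice $q=Px$, $\nu=(x-Px)/\rho$, $r=\omega/2$ gives $\Phi(x)\ge c_1\omega(\rho+\rho^2)$. Consequently

$$c_1\omega\le r(x)\le(\rho+\rho^2)^{1/p}.$$

In particular $F=0$ on $C$. Furthermore,

$$\Phi(x')\ge\Phi(x)+\langle Fx,x'-x\rangle+\tfrac12r(x)^{p-1}\|x'-x\|^2.$$

Adding the symmetric inequality gives

$$\langle Fx-Fx',x-x'\rangle\ge c_2\,\omega(x)^{p-1}\|x-x'\|^2.\tag{24}$$

Next let $Vx=\nabla\psi(x-Px)$, where $\psi(z)=\frac p{p+1}\|z\|^{1+1/p}+\frac12\|z\|^2$. Suppose that $\rho(x)\ge\rho(x')$ and $\rho(x)>0$, and put $e=(x-Px)-(x'-Px')$. On the ball of radius $\rho(x)$, the function $\psi$ is strongly convex with modulus $\omega(x)^{1-p}/p$. Since $Vx\in N_C(Px)$ and $Vx'\in N_C(Px')$,

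$$\langle Vx-Vx',x-x'\rangle\ge\langle Vx-Vx',e\rangle\ge\omega(x)^{1-p}\|e\|^2/p.\tag{25}$$

The sum of the right sides of (24) and (25) is at least $c_3\|x-x'\|\|e\|$. On the other hand, monotonicity and Lipschitz continuity of $A$ give

$$\langle APx-APx',x-x'\rangle\ge-L\|Px-Px'\|\|e\|\ge-L\|x-x'\|\|e\|.\tag{26}$$

Hence $\tilde A=A\circ P+(L/c_3)(F+V)$ is a monotone extension. By construction, there is $K$ such that $\|\tilde Ax-APx\|\le K\rho(x)^{1/p}$ and $\|\tilde Ax\|\le K$ whenever $\rho(x)\le1$.

If $\rho(x^n)\le1$, then $\|Px^n-y^n\|\le K\tau$, and so

$$\rho(x^{n+1})\le\tau\|\tilde Ax^n-Ay^n\|\le K\tau\rho(x^n)^{1/p}+LK\tau^2.$$

Choose $\Gamma$ with $K\Gamma^{1/p}+LK\le\Gamma$, and take $\tau\le1$ so small that $\Gamma\tau^{p/(p-1)}\le1$. Since $\tau^2\le\tau^{p/(p-1)}$ and $\rho(x^0)=0$, the assertion follows by induction. □

**Remark 3.2.** For $p=2$ the term $F$ may be omitted. Indeed, (23) gives $\langle Vx-Vx',Px-Px'\rangle\ge\omega(x)\|Px-Px'\|^2$. Together with the second inequality of (25), this compensates the middle term of (26). The resulting extension is continuous. Thus, on the Euclidean ball of $\mathbb R^3$, conditions (C1)–(C3) do not ensure convergence to a solution even if the operator is also monotone and continuous on the whole space.

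**Corollary 3.2.** *Let $C$ be the unit ball of $\ell_p^d$ in Euclidean $\mathbb R^d$, where $d\ge3$ and $2\le p<\infty$. For a constant step-size $\tau$, put $\Delta(\tau)=\limsup_n\operatorname{dist}(x^n,C)$.*

*(i) Every monotone Lipschitz operator on $C$ has a monotone extension with $\Delta(\tau)=O(\tau^{p/(p-1)})$ as $\tau\to0$, uniformly in $x^0\in C$.*

*(ii) There are such an operator, a point $x^0\in C$ and $c>0$ for which every monotone extension has $\liminf_{\tau\to0}\tau^{-p/(p-1)}\Delta(\tau)\ge c$.*

*Proof.* The function $f(x)=\sum|x_i|^p$ satisfies the standard uniform convexity inequality

$$f(z)\ge f(q)+\langle\nabla f(q),z-q\rangle+c'\|z-q\|^p$$

with $c'=c'(p,d)>0$. Its gradient is bounded on $C$, so (23) holds and Theorem 3.3 gives (i).

Moreover, $\sum|t_i|^p+(1-\lambda)^p\le1$ whenever $\|t\|^p\le\lambda\le1$. Hence $C$ is flat of order $p$ at $e_d$, and Theorem 3.2 gives (ii). □

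## 4. Conclusions

Pseudo-monotonicity on $H$ together with Lipschitz continuity on $C$ does not ensure convergence of Tseng's iterates. In general, no choice of pseudo-monotone extension or of smaller steps repairs this. For monotone extensions and small constant steps, a persistent infeasibility is unavoidable for some operator on every convex body of dimension at least three. Its exact order on $\ell_p$ balls, $2\le p<\infty$, is $\tau^{p/(p-1)}$.

Theorem 3.1 applies to both $x^n$ and $y^n$, whereas Theorem 3.2 concerns only $x^n$. We do not know whether, on some compact set, the feasible points $y^n$ can also be forced to fail for every monotone extension.

## REFERENCES

[1] H.H. Bauschke and P.L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

[2] R.I. Boţ, E.R. Csetnek and P.T. Vuong, *The forward-backward-forward method from continuous and discrete perspective for pseudo-monotone variational inequalities in Hilbert spaces*, European J. Oper. Res., **287** (2020), 49–60; numbering as in arXiv:1808.08084.

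[3] C.A. De Bernardi and L. Veselý, *On extension of uniformly continuous quasiconvex functions*, Proc. Amer. Math. Soc., **151** (2023), 1705–1716.

[4] H. Debrunner and P. Flor, *Ein Erweiterungssatz für monotone Mengen*, Arch. Math., **15** (1964), 445–447.

[5] P.J. Huber, *Robust estimation of a location parameter*, Ann. Math. Statist., **35** (1964), 73–101.

[6] G.M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Ekonom. Mat. Metody, **12** (1976), 747–756.

[7] E.K. Ryu, A.B. Taylor, C. Bergeling and P. Giselsson, *Operator splitting performance estimation: tight contraction factors and optimal parameter selection*, SIAM J. Optim., **30** (2020), 2251–2271.

[8] P. Tseng, *A modified forward-backward splitting method for maximal monotone mappings*, SIAM J. Control Optim., **38** (2000), 431–446.

[9] C. Villani, *Hypocoercivity*, Mem. Amer. Math. Soc., **202** (2009), no. 950.

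[10] P.T. Vuong, *On the weak convergence of the extragradient method for solving pseudo-monotone variational inequalities*, J. Optim. Theory Appl., **176** (2018), 399–409.

[11] Y. Yao, H. Li and L.-J. Zhu, *Algorithmic analysis of Tseng's iterates for pseudo-monotone variational inequalities*.
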